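# The Price of Insuring an Index in Online Portfolio Selection with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAM portfolio of Zhang, Zhao and Zomaya never falls below the geometric mean of the $m$ asset prices, yet it earns $1/m$ of the hindsight optimum under perfect forecasts. We ask what it costs to insure an arbitrary concave index in this exact sense, with no capital set aside. Let $\varphi(t)$ be the smallest relative gap between the index and its buy-and-hold portfolio once prices have dispersed by $t$. We show that the minimax regret under perfect forecasts, truncated at the horizon $n$, is within universal constant factors of

$$\int_0^1 \min\{n,\log(1/\varphi(t))\}\,dt .$$

A constant fraction of the optimum is therefore attainable if and only if $\log\varphi$ is integrable. In that case every portfolio strategy can be made to dominate the index on all paths while losing only a constant factor of its wealth. Among symmetric real-analytic indices, only buy-and-hold itself fails this test. For the power mean of order $p\in(0,1)$, the best fraction is $\Theta((1-p)/m)$.

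## 1 Introduction

An investor who trades on machine-learned forecasts may also have promised never to trail a published index. Such a promise leaves little room to act. At the outset wealth equals the index, so the first portfolio is forced, and every later bet must be financed by money already earned above the index. Meanwhile a good forecaster compounds from the first day. We determine how far behind the investor must fall.

**Literature review.** Cover's universal portfolio [2] competes with the best constant-rebalanced portfolio and dominates the value line, the geometric mean of the asset prices. The closest work to ours is that of Zhang, Zhao and Zomaya [1], who brought portfolio selection into the framework of algorithms with predictions [3]. Their Rebalanced Arithmetic Mean (RAM) permutes $m$ sub-accounts according to a predicted ranking. It dominates the value line under all forecasts and earns at least $1/m$ of the hindsight optimum under perfect ones. The proof uses the fact that permuting returns preserves their product, which ties it to the geometric mean.

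Other work on untrusted advice allows some loss to the baseline. Putta and Agrawal [4] prove regret bounds for portfolios with predicted returns. MohammadpourAzari, Zarei and Fazli [5] bound the loss to a safe portfolio by a collateral budget and a split account. For prediction with experts, Even-Dar et al. [6] and Kapralov and Panigrahy [7] keep the regret to a baseline very small while competing with the best expert. In finance, constant proportion portfolio insurance (CPPI) [8, 9] invests a multiple of the cushion between wealth and a floor. It needs a positive initial cushion, and price jumps can break its floor.

The value line is a weak floor, since one failing stock sends it to zero. Stochastic portfolio theory [10, 11] works with many stronger concave indices, such as the power means

$$M_p(X)=\Big(\frac1m\sum_j X_j^p\Big)^{1/p},\qquad 0<p<1 .$$

These exceed the value line and stay within a factor $m^{1/p}$ of the best stock. This suggests a question:

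*Given an index, how much of a forecaster's wealth must be given up in order never to fall below it?*

**Problem statement.** There are $m\ge2$ assets with returns $x(i)\in(0,\infty)^m$ and prices $X_j(i)=\prod_{\tau\le i}x_j(\tau)$, so that $X(0)=\mathbf 1$. Strategies are self-financing and long-only, with wealth $S_i$ and $S_0=1$. Before each round the investor sees a predicted ranking of that round's returns. The hindsight optimum is $S_n^{\rm OPT}=\prod_{i\le n}\max_jx_j(i)$. Logarithms are natural.

An *index* is a concave function $F:(0,\infty)^m\to[0,\infty)$ that is homogeneous of degree one, satisfies $F(\mathbf 1)=1$, and is differentiable at $\mathbf 1$ with a strictly positive gradient $w$. Then $\sum_jw_j=1$, and $F$ is at most the buy-and-hold wealth $A(X)=w\cdot X$. No symmetry is assumed.

A strategy *insures* $F$ if $S_i\ge F(X(i))$ for all rounds, returns and forecasts. The price of this insurance is

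$$R_n(F)=\inf_{\text{strategies insuring }F}\ \ \sup_{\text{markets with perfect forecasts}}\ \log\frac{S_n^{\rm OPT}}{S_n}.$$

We also consider general *advice*: a long-only portfolio $a(i)$ announced before round $i$, with wealth $W_n=\prod_{i\le n}a(i)\cdot x(i)$. A ranking gives the advice to hold its top asset. The advice is *perfect* if $a(i)\cdot x(i)=\max_jx_j(i)$ in every round, in which case $W_n=S_n^{\rm OPT}$.

On the set of normalized prices $\mathcal P=\{P\in(0,\infty)^m:w\cdot P=1\}$, define the *gap* $g(P)=1-F(P)$. For $q\in\{2,\infty\}$ and $0<t<1$, put

$$\varphi_q(t)=\min_{P\in\mathcal P,\ \|P-\mathbf 1\|_q=t}g(P),\qquad H_q(t)=\log\frac1{\varphi_q(t)},\qquad \Psi_q(n)=\int_0^1\min\{n,H_q(t)\}\,dt,$$

with $H_q(t)=\infty$ when $\varphi_q(t)=0$.

**Our contribution.** For every index, every number of assets and every horizon $n\ge1$, we prove

$$\frac1{96}\,\Psi_\infty(n)\ \le\ \min\{n,R_n(F)\}\ \le\ 48\,\Psi_\infty(n). \tag{1}$$

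The upper bound is attained by the *Multiscale Insured Portfolio* (MIP), which does not know $n$ and uses only the top of the ranking. The lower bound allows strategies that know $n$ and the whole ranking.

A second setting of MIP handles arbitrary advice. On every path it guarantees

$$S_n\ \ge\ \max\Big\{F(X(n)),\ \ e^{-5}\exp\Big(32\int_0^{1/32}\log\varphi_2(t)\,dt\Big)\,W_n\Big\}. \tag{2}$$

The fraction of $W_n$ that it retains is thus a constant times the geometric mean of $\varphi_2$ near zero. Three consequences follow.

1. **A threshold.** The price of insurance is bounded exactly when $\int_0^1\log\varphi_\infty>-\infty$. This holds for every symmetric real-analytic index other than $A$.
2. **Intermediate rates.** A gap of $\exp(-t^{-\gamma})$ costs $\Theta(1)$ for $\gamma<1$, $\Theta(\log n)$ for $\gamma=1$, and $\Theta(n^{1-1/\gamma})$ for $\gamma>1$.
3. **Power means.** The best fraction compatible with insuring $M_p$ is $\Theta((1-p)/m)$, uniformly in $p$ and $m$. For fixed $p$ this is the order that RAM attains for the value line.

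## 2 Insuring an index with predictions

**Splitting the capital.** Placing a fraction $\lambda$ with the adviser and the rest in buy-and-hold gives $S_n\ge\max\{(1-\lambda)F(X(n)),\lambda W_n\}$. This does not insure $F$ for any $\lambda>0$, because the first portfolio must be exactly $w$ (Lemma 2.1).

**Waiting for a cushion.** One could hold $w$ until a gap opens and then give that gap to the adviser. However, prices can oscillate below any fixed trigger while the optimum grows without bound. Acting on the first price move does not help either, since the resulting stake can be arbitrarily small. A small stake must be leveraged, and the leverage must survive jumps of any size.

We first describe which positions are safe. Measure everything in units of $A$:

$$P(i)=\frac{X(i)}{A(X(i))},\qquad s_i=\frac{S_i}{A(X(i))}-1,\qquad V_i=\frac{W_i}{A(X(i))}.$$

Identify a share vector $h$ with the affine function $\ell(Q)=h\cdot Q-1$ on $\mathcal P$, which we call a *position*. Every affine function on $\mathcal P$ has this form. A position is self-financing in round $i$ if $\ell(P(i-1))=s_{i-1}$, and it then yields the surplus $s_i=\ell(P(i))$. The next lemma is the standard duality between concave payoffs and sets of holdings; see, for example, [12].

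**Lemma 2.1.** *A self-financing strategy insures $F$ if and only if all its positions satisfy $\ell\ge-g$ on $\mathcal P$. Such positions are automatically long-only, and the first one is $\ell=0$.*

*Proof.* The next price vector is arbitrary, whatever the forecast. Insurance therefore means $h\cdot X\ge F(X)$ for all $X$, which by homogeneity is $\ell\ge-g$. Since $F\ge0$, this forces $h\ge0$. In the first round equality holds at $X=\mathbf 1$, so $h=\nabla F(\mathbf 1)=w$. ∎

The gap is convex, with $0\le g\le1$ and $g(\mathbf 1)=0$. Convexity along rays from $\mathbf 1$ gives

$$g(P)\ge\varphi_q(t)\,\frac{\|P-\mathbf 1\|_q}{t}\qquad\text{whenever }\|P-\mathbf 1\|_q\ge t. \tag{3}$$

In particular, $H_q$ is nonincreasing. Since $F$ is superadditive and nonnegative, it is monotone, so $F(P)\ge\min_jP_j$. Hence

$$\varphi_q(t)\le t,\qquad \Psi_q(n)\ge\int_0^1\min\{1,\log(1/t)\}\,dt=1-1/e. \tag{4}$$

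Finally, $\varphi_2(t)\ge\varphi_\infty(t/\sqrt m)$, which gives

$$\Psi_2(n)\le\sqrt m\,\Psi_\infty(n). \tag{5}$$

### 2.1 Multiscale insured portfolio

Fix $q\in\{2,\infty\}$ and write $\|\cdot\|=\|\cdot\|_q$. Set

$$r_k=2^{-k}/16,\quad \phi_k=\varphi_q(r_k)\quad(k\ge0),\qquad\qquad \theta_k=2^{-k-1}\quad(k\ge-1).$$

Let $\mathrm{lev}(P)$ be the largest $k\ge0$ with $\|P-\mathbf 1\|\le r_k$. Set $\mathrm{lev}(P)=-1$ if there is no such $k$, and $\mathrm{lev}(\mathbf 1)=\infty$. A *tangent at $P$* is an affine function $T\le g$ with $T(P)=g(P)$. One exists by convexity.

Suppose the current normalized price is $P$ and the advice is $a$. A move to $Q$ multiplies $V$ by $v(Q)=\sum_ja_jQ_j/P_j$. The bet at scale $k$ is the affine function

$$\xi_k(Q)=\begin{cases}\dfrac{v(Q)-1}{8r_k}, & q=\infty,\\[3mm] \dfrac{v(Q)-1}{16r_k}-\dfrac{\langle P-\mathbf 1,\,Q-P\rangle}{8r_k^2}, & q=2.\end{cases}$$

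If $\|P-\mathbf 1\|\le r_k$, then for every $Q\in\mathcal P$,

$$|v(Q)-1|\le2\|Q-P\|,\qquad |\xi_k(Q)|\le\frac{\|Q-P\|}{4r_k}. \tag{6}$$

---

**Algorithm 1** MIP: multiscale insured portfolio

Here $P$ and $s$ always denote the current normalized price and surplus.

1. While $P=\mathbf 1$, play $\ell=0$. Then set $k\leftarrow\mathrm{lev}(P)$.
2. While $k\ge0$, run *epoch $k$*:
   - (a) Take a tangent $T$ at $P$ and set $U\leftarrow s+\theta_kg(P)$.
   - (b) While $\|P-\mathbf 1\|\le r_k$ and $U\le\theta_k\phi_k$: receive the advice, play $\ell=-\theta_kT+U(1+\xi_k)$, observe the new price $Q$, and set $U\leftarrow U(1+\xi_k(Q))$.
   - (c) Set $k\leftarrow\min\{k-1,\mathrm{lev}(P)\}$.
3. Run *epoch $-1$*. Take a tangent $T$ at $P$ and set $U\leftarrow s+g(P)$. In every remaining round, play $\ell=-T+Uv$, observe $Q$, and set $U\leftarrow Uv(Q)$.

---

An epoch may contain no rounds. Throughout epoch $k$ we have $s=-\theta_kT(P)+U$. Since $\xi_k(P)=0$ and $v(P)=1$, all positions are self-financing.

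**Why MIP works.** The stake $U$ follows the advice with leverage of order $1/r_k$, as in CPPI [8]. For $q=2$, the extra term in $\xi_k$ is a rebalancing trade of Fernholz's type [10], whose profit offsets the volatility drag of that leverage.

The new ingredient is to use the gap as collateral, one scale at a time. A jump that makes the stake negative must leave the ball of radius $r_k$, and there the index trails buy-and-hold by enough to cover the loss. Inside the ball, raising the stake from about $\theta_k\phi_{k+1}$ to $\theta_k\phi_k$ concedes a log-return of order $r_k\log(\phi_k/\phi_{k+1})$ to the adviser. Summing by parts over the scales produces $\int\log(1/\varphi_q)$, much as chaining produces Dudley's integral [13].

**Theorem 2.2.** *Let $F$ be any index.*

1. *For either value of $q$ and arbitrary advice, MIP insures $F$.*
2. *Suppose that $q=2$ and the advice is arbitrary, or that $q=\infty$ and the advice is perfect. Then for every $n\ge1$,*

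$$\log\frac{W_n}{S_n}\le5+32\int_0^{1/32}H_q(t)\,dt\qquad\text{and}\qquad\min\Big\{n,\log\frac{W_n}{S_n}\Big\}\le48\,\Psi_q(n). \tag{7}$$

*Proof.* **Step 1: losses within an epoch.** Consider an epoch $k\ge0$ that opens with $U\ge0$. We claim that each of its rounds starts with $U\ge0$ and plays a position with

$$\ell\ge-\tfrac54\theta_k\,g. \tag{8}$$

Take a round that starts with $0\le U\le\theta_k\phi_k$. Let $Q\in\mathcal P$ and $t=\|Q-\mathbf 1\|$.

If $t\le r_k$, then (6) gives $1+\xi_k(Q)\ge1/2$, so $\ell(Q)\ge-\theta_kg(Q)$. This also shows that $U$ remains nonnegative while the epoch continues.

If $t>r_k$, then (6) gives $1+\xi_k(Q)\ge1-(t+r_k)/(4r_k)\ge-t/(4r_k)$. By (3),

$$U(1+\xi_k(Q))\ge-\frac{\theta_k\phi_k\,t}{4r_k}\ge-\frac{\theta_k}4g(Q).$$

Together with $T\le g$, this proves (8).

**Step 2: opening stakes.** We show by induction that every epoch $k\ge-1$ that is run opens with

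$$U\ge\frac{\theta_k\phi_{k+1}}4\,\max\Big\{1,\frac{\|P-\mathbf 1\|}{r_{k+1}}\Big\}. \tag{9}$$

The first epoch has $s=0$ and $k=\mathrm{lev}(P)$. Thus $U=\theta_kg(P)$ and $\|P-\mathbf 1\|>r_{k+1}$, and (3) gives (9). For a later epoch $k$, let $k'>k$ be its predecessor. There are two cases.

- Epoch $k'$ ended with $\|P-\mathbf 1\|>r_{k'}$. It opened inside this ball, so it played at least one round. By (8), $s\ge-\frac54\theta_{k'}g(P)\ge-\frac58\theta_kg(P)$. Hence the new stake is at least $\frac38\theta_kg(P)$. Here $k=\mathrm{lev}(P)$, so (3) again gives (9).
- Epoch $k'$ ended with $\|P-\mathbf 1\|\le r_{k'}$. Then $k'=k+1$, and its final stake $U'$ exceeds $\theta_{k'}\phi_{k'}$. If $T'$ was its tangent, the new stake satisfies
$$s+\theta_kg(P)\ \ge\ s+\theta_{k'}T'(P)\ =\ U'\ >\ \tfrac12\theta_k\phi_{k+1}.$$

This proves (9). In particular, all opening stakes are nonnegative. In epochs $k\ge0$, (8) and $\theta_k\le1/2$ give $\ell\ge-g$. In epoch $-1$, $\ell=-T+Uv\ge-g$. Lemma 2.1 now gives part 1.

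**Step 3: growth within an epoch.** Fix $n$ and write $L_k=\log(1/\phi_k)$, a nondecreasing sequence. Call a round of an epoch $k\ge0$ *interior* if the condition in line 2(b) still holds after it. These rounds form an initial segment of the epoch. Let $I_k$ be the sum of $\log v(Q)$ over those that occur by time $n$.

In an interior round, both $P$ and $Q$ lie within $r_k$ of $\mathbf 1$. By (6),

$$\log v(Q)\le4r_k,\qquad|\xi_k(Q)|\le\tfrac12. \tag{10}$$

Suppose $q=\infty$ and the advice is perfect. Then $v(Q)=\max_jQ_j/P_j\ge1$, because $w\cdot Q=w\cdot P$. Therefore

$$\log(1+\xi_k(Q))\ge\frac{\xi_k(Q)}2\ge\frac{\log v(Q)}{16r_k}.$$

Suppose instead $q=2$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with (6), gives

$$\begin{aligned}\log(1+\xi_k(Q))&\ge\frac{v(Q)-1}{16r_k}-\frac{2\langle P-\mathbf 1,Q-P\rangle+\|Q-P\|^2}{16r_k^2}\\&\ge\frac{\log v(Q)}{16r_k}-\frac{\|Q-\mathbf 1\|^2-\|P-\mathbf 1\|^2}{16r_k^2}.\end{aligned}$$

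The last fraction telescopes to at most $1/16$.

In both cases, $\log U$ increases by at least $I_k/(16r_k)-1/16$ over the interior rounds, provided $\phi_{k+1}>0$. The stake opens at no less than $\theta_k\phi_{k+1}/4$, and it is at most $\theta_k\phi_k$ after every interior round. Hence, when $L_{k+1}<\infty$,

$$I_k\le2^{-k}\big(L_{k+1}-L_k+\log4+\tfrac1{16}\big). \tag{11}$$

The right side is nonnegative, so (11) also holds when there are no interior rounds.

**Step 4: the other rounds.** A round that starts and ends at $\mathbf 1$ has $v(Q)=1$. Any other non-interior round before epoch $-1$ ends line 1 or a loop in line 2(b). Charge it to the epoch $k$ that opens immediately afterwards. Each epoch is charged at most once.

If $k\ge0$, both endpoints of the charged round lie within $r_k$ of $\mathbf 1$. These rounds contribute at most $\sum_{k\ge0}4r_k=1/2$ to $\log V_n$.

Let $I=\sum_kI_k$, and examine the algorithm just before round $n+1$. If epoch $-1$ has not opened, then $1+s_n\ge F(P(n))\ge15/16$. Consequently

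$$\log(W_n/S_n)\le I+\tfrac12+\log\tfrac{16}{15}.$$

Otherwise, let $Q$ be the price at which epoch $-1$ opened, and put $\mu=\max\{1,\|Q-\mathbf 1\|/r_0\}$. A round charged to this epoch has

$$v(Q)\le\frac{1+\|Q-\mathbf 1\|}{1-r_0}\le\frac{17}{15}\mu .$$

So at the opening $V\le\frac{17}{15}\mu\,e^{I+1/2}$, while (9) gives $U\ge\mu\phi_0/4$. From then on $V/U$ is constant. Moreover $1+s=1-T(P)+U\ge U$, since $T\le g\le1$. The factor $\mu$ cancels, and $\frac12+\log\frac{68}{15}<2.1$. In either case,

$$\log(W_n/S_n)\le I+L_0+2.1 . \tag{12}$$

**Step 5: summing over scales.** Take any $K\ge0$ with $L_K<\infty$. By (10), $\sum_{k\ge K}I_k\le4nr_K$. For $k<K$, apply (11). We have $2(\log4+\frac1{16})<2.9$, and summation by parts gives

$$L_0+\sum_{k=0}^{K-1}2^{-k}(L_{k+1}-L_k)=\sum_{k\ge1}2^{-k}L_{\min\{k,K\}}.$$

Thus (12) becomes

$$\log\frac{W_n}{S_n}\le5+\sum_{k\ge1}2^{-k}L_{\min\{k,K\}}+4nr_K. \tag{13}$$

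The interval $(r_{k+1},r_k)$ has length $2^{-k}/32$, so every nonincreasing $f\ge0$ satisfies

$$\sum_{k\ge1}2^{-k}f(r_k)\le32\int_0^{1/32}f(t)\,dt. \tag{14}$$

For the first bound in (7), we may assume that the integral is finite, so that every $L_k$ is finite. Apply (14) to $H_q$ and let $K\to\infty$ in (13).

For the second bound, suppose first that $L_0>n$. Then $\Psi_q(n)\ge n/16$, and the bound holds. Otherwise let $K$ be the largest index with $L_K\le n$, which exists by (4). Applying (14) to $\min\{n,H_q\}$ bounds the sum in (13) by $32\Psi_q(n)$. Since $H_q>n$ on $(0,r_{K+1}]$, we also have $4nr_K=8nr_{K+1}\le8\Psi_q(n)$. Finally, $5\le8\Psi_q(n)$ by (4). The three terms total at most $48\Psi_q(n)$. ∎

Theorem 2.2 proves (2) and the upper bound in (1).

### 2.2 A market that matches the bound

We construct a price path on which the optimum gains an amount of order $\Psi_\infty(n)$ in logarithm, while no insured strategy can more than double its wealth. After the first round, each move has a possible move in the opposite direction, to a point where the gap is tiny. The investor must remain insured against that possibility, which limits the profit from the move that actually occurs. To arrange this, we build the path backwards in time.

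**Theorem 2.3.** *For every index $F$ and every $n\ge1$,*

$$R_n(F)\ge\max\{\log m,\ \Psi_\infty(n)/96\}.$$

*Proof.* By Lemma 2.1, the first portfolio is $w$. Choose $j$ with $w_j\le1/m$. In round one, let asset $j$ return $1$ and all others return $\varepsilon$, and keep prices constant afterwards. Letting $\varepsilon\to0$ gives $R_n(F)\ge\log m$.

**The path.** Put $N=\lfloor(n-1)/2\rfloor$. We choose points $Z_1,\dots,Z_{2N}\in\mathcal P$ and define

$$Q_0=\mathbf 1,\qquad Q_\nu=\tfrac14Q_{\nu-1}+\tfrac34Z_\nu. \tag{15}$$

The points are chosen in blocks $k=1,\dots,N$, using scales $t_k$ that start from $t_1=1/2$.

- If $H_\infty(t_k)>4k$, block $k$ is *active*. Choose $Z\in\mathcal P$ with $\|Z-\mathbf 1\|_\infty=t_k$ and $g(Z)<e^{-4k}$, and a coordinate $j$ in which $Z$ differs from $1$ by $t_k$. Let $Z_{2k-1},Z_{2k}$ be the points $Z$ and $\mathbf 1$, ordered so that $Z_{2k-1,j}-Z_{2k,j}=t_k$. Set $t_{k+1}=t_k$.
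- Otherwise, block $k$ is *idle*. Set $Z_{2k-1}=Z_{2k}=\mathbf 1$ and $t_{k+1}=t_k/2$.

By induction, $\|Q_{2k-2}-\mathbf 1\|_\infty\le t_k$. Indeed, an active block stays inside this ball, and an idle block divides the distance to $\mathbf 1$ by $16$.

The market takes the prices $Q_{2N},Q_{2N-1},\dots,Q_0$ in rounds $1,\dots,2N+1$ and is constant afterwards. All forecasts are perfect. Along this path $A=1$, so $S_i=1+s_i$.

**The investor gains little.** By Lemma 2.1, $s_1=0$. Suppose the investor has surplus $s$ at $Q_\nu$, takes the position $\ell$, and reaches surplus $s'$ at $Q_{\nu-1}$. By (15) and Lemma 2.1,

$$s=\tfrac14\ell(Q_{\nu-1})+\tfrac34\ell(Z_\nu)\ge\tfrac14s'-g(Z_\nu).$$

Thus $s'\le4(s+g(Z_\nu))$. Each block contains at most one point other than $\mathbf 1$, so iterating gives

$$s_n\le\sum_{\nu=1}^{2N}4^\nu g(Z_\nu)\le\sum_{k\ge1}(16e^{-4})^k<1.$$

Hence $S_n\le2$.

**The optimum gains at every scale.** Since $A$ is constant, the best return in each round is at least $1$. In an active block $k$ with chosen coordinate $j$,

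$$Q_{2k-1,j}=Z_{2k-1,j}+\tfrac14\big(Q_{2k-2,j}-Z_{2k-1,j}\big)\ \ge\ Z_{2k-1,j}-\tfrac{t_k}2\ =\ Z_{2k,j}+\tfrac{t_k}2 .$$

It follows that

$$Q_{2k-1,j}-Q_{2k,j}=\tfrac34\big(Q_{2k-1,j}-Z_{2k,j}\big)\ge\tfrac38t_k.$$

Since $Q_{2k-1,j}\le3/2$, asset $j$ has log-return at least $t_k/4$ in the move from $Q_{2k}$ to $Q_{2k-1}$. The scales of the idle blocks are distinct members of $\{\frac12,\frac14,\dots\}$, so they sum to at most $1$. Therefore

$$\log S_n^{\rm OPT}\ge\frac14\Big(\sum_{k=1}^Nt_k-1\Big). \tag{16}$$

Let $D_k$ be the Lebesgue measure of $\{t\in(0,1):H_\infty(t)>4k\}$. We claim that $D_k\le2t_k$. This is clear for $k=1$. After an active block, $D_{k+1}\le D_k\le2t_k=2t_{k+1}$. After an idle block, monotonicity of $H_\infty$ gives $D_{k+1}\le D_k\le t_k=2t_{k+1}$.

Using $N\ge n/4-1$, we obtain

$$2\sum_{k=1}^Nt_k\ \ge\ \sum_{k=1}^ND_k\ \ge\ \int_0^1\min\Big\{N,\frac{H_\infty(t)}4-1\Big\}\,dt\ \ge\ \frac{\Psi_\infty(n)}4-1 .$$

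Combining this with (16) and $S_n\le2$ gives

$$R_n(F)\ge\frac{\Psi_\infty(n)}{32}-\frac38-\log2.$$

Since also $R_n(F)\ge\log2>3/8$, we conclude that $\Psi_\infty(n)\le96R_n(F)$. ∎

As $\Psi_\infty(n)\le n$, this completes the proof of (1).

## 3 Case studies

We now evaluate the bounds on concrete families of indices.

**Corollary 3.1 (Threshold).** *For an index $F$, the following are equivalent:*

1. $\sup_nR_n(F)<\infty$.
2. $\int_0^1\log\varphi_\infty(t)\,dt>-\infty$.
3. *For some $\alpha>0$, a single strategy insures $F$ and satisfies $S_n\ge\alpha W_n$ for all advice, markets and horizons.*

*These conditions hold for every symmetric real-analytic index other than the arithmetic mean.*

*Proof.* Theorem 2.3 and monotone convergence show that 1 implies 2. By (5), condition 2 makes $H_2$ integrable, so (2) gives 3. Perfect advice shows that 3 implies 1.

Now let $F$ be symmetric and real-analytic. The zero set of $g$ is convex and permutation invariant. If it contains a point $P\ne\mathbf 1$, it contains the convex hull of the permutations of $P$, which has nonempty interior in $\mathcal P$. Analyticity then forces $F=A$.

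Otherwise $\mathbf 1$ is the only zero of $g$. Łojasiewicz's inequality [14] states that near an isolated zero, the absolute value of a real-analytic function is at least a positive constant times a power of the distance to that zero. Thus $\varphi_\infty(t)\ge ct^d$ for small $t$ and some $c,d>0$, and condition 2 holds. ∎

Theorem 2.3 uses only perfect forecasts. So whenever an index permits a constant fraction of a perfect forecaster's wealth, it also permits a constant fraction of any other adviser's wealth.

**Flat indices.** The threshold is much weaker than a curvature condition. Let $A$ be the arithmetic mean and fix $\gamma>0$. Let $\psi(t)=\exp(-t^{-\gamma})$ on $(0,t_0]$, with $\psi(0)=0$, and continue $\psi$ along its tangent beyond $t_0$. For small $t_0$, this function is convex and increasing, with $\psi(m)\le1$. Then

$$F_\gamma(X)=A(X)\Big(1-\psi\big(\|X/A(X)-\mathbf 1\|_\infty\big)\Big)$$

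is an index. It is concave as the perspective of a concave function, and it is differentiable at $\mathbf 1$ because $\psi(t)=o(t)$. Its gap satisfies $\varphi_\infty=\psi$, so

$$\Psi_\infty(n)=\int_0^{t_0}\min\{n,t^{-\gamma}\}\,dt+O(1)=o(n).$$

The truncation in (1) is therefore inactive for large $n$. For fixed $m$ and $\gamma$,

$$R_n(F_\gamma)=\begin{cases}\Theta(1),&\gamma<1,\\ \Theta(\log n),&\gamma=1,\\ \Theta(n^{1-1/\gamma}),&\gamma>1.\end{cases}$$

All these indices agree with buy-and-hold to infinite order at the initial prices. Nevertheless, the best attainable fraction of the optimum is constant in the first case, polynomially small in the second, and stretched-exponentially small in the third.

**Power means.** The direct way to insure $M_p$ with the guarantees of [1] is to place a fraction $\lambda$ in RAM and the rest in buy-and-hold. Writing $G$ for the value line, this argument needs $(1-\lambda)A+\lambda G\ge M_p$. Sending one price to zero forces $\lambda\le1-(1-1/m)^{1/p-1}$. For fixed $p$, it therefore certifies only a fraction $O(m^{-2})$ of the optimum. The true order is $m^{-1}$.

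**Corollary 3.2.** *Let $0<p<1$ and $m\ge2$. For arbitrary advice and markets, MIP with $q=2$ satisfies*

$$S_n\ge\max\Big\{M_p(X(n)),\ c\,\frac{1-p}m\,W_n\Big\},\qquad c=2^{-13}e^{-7}.$$

*Conversely, if a strategy insures $M_p$ and satisfies $S_2\ge\alpha S_2^{\rm OPT}$ under perfect forecasts, then $\alpha\le2(1-p)/m$.*

*Proof.* For $0<u\le17/16$, we have $u^{p-2}\ge1/2$, so Taylor's theorem gives

$$u^p\le1+p(u-1)-\tfrac14p(1-p)(u-1)^2.$$

Let $P\in\mathcal P$ with $\|P-\mathbf 1\|_2=t\le1/16$, and put $z=(1-p)t^2/(4m)$. Averaging over coordinates gives $M_p(P)^p\le1-pz$. Hence $M_p(P)\le e^{-z}\le1-z/2$, and

$$\varphi_2(t)\ge\frac{(1-p)t^2}{8m}.$$

The geometric mean of $t^2$ on $(0,1/32)$ is $(32e)^{-2}$, so (2) gives the first claim.

For the converse, Theorem 2.3 gives $\alpha\le1/m$, which suffices when $p\le1/2$. For $p>1/2$, put $\beta=1-1/m$ and take $x(1)=(\varepsilon,1,\dots,1)$, with $\varepsilon<1$ and a perfect forecast. Then $S_1=\beta+\varepsilon/m$ and $S_1^{\rm OPT}=1$.

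Let the second forecast rank asset 1 first. That asset might collapse while the others stay flat, so insurance requires at least $\beta^{1/p}$ to be invested in the others. Now take $x(2)=(y,1,\dots,1)$, and let $y\to\infty$ and then $\varepsilon\to0$. This gives

$$\alpha\le\beta-\beta^{1/p}\le\Big(\frac1p-1\Big)\beta\log\frac1\beta\le\frac{1-p}{pm}\le\frac{2(1-p)}m.\qquad∎$$

Because the advice is arbitrary, it can be an account split equally between the forecaster's top choices and Cover's universal portfolio. The resulting strategy never falls below $M_p$. It also stays within an additive $\log(m/(1-p))+O(1)$ of the log-wealth of both components, on every path and at every horizon.

## 4 Conclusion

Exact insurance combined with a constant fraction of the optimum, which RAM achieves for the value line, is available for a much larger class of indices. It is possible precisely when the logarithm of the gap to buy-and-hold is integrable. The same integral, truncated at the horizon, determines the minimax regret up to universal constants whenever that regret is at most $n$.

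Our constants are not optimized, and for the value line itself RAM's factor $1/m$ is better than ours. For arbitrary advice, the general upper bound from (5) and (7) exceeds the lower bound by a factor of order at most $\sqrt m$. Corollary 3.2 settles the order for power means, but we have not determined the dependence on $m$ for all indices in that setting. As in [1], trading is frictionless.
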